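\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\Abs{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hmin}{\mathrm{H}_{\min}}

\begin{document}

\title{Optimal Min-Entropy Estimation with Quantum Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secret randomness in a source is measured by its min-entropy conditioned on the adversary's system.
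We ask how many copies of an unknown state $\rho_{AB}$, with $\dim A=d$ and $\dim B=k$, are needed to estimate $\Hmin(A|B)$ with additive error $\varepsilon$ and failure probability $\delta$.
The answer is $\Theta((d^2k^2+d\min\{d,k\}\log(1/\delta))/\varepsilon^2)$ in general, and $\Theta(d(k^2+k\log d+\log(1/\delta))/\varepsilon^2)$ when $A$ is classical.
Both bounds are tight up to universal constants for all $k\le\exp(d^{1/5})$, and up to factors polylogarithmic in $k$ beyond that.
In particular, estimating this one number costs as much as full tomography, even when the side information is exponentially larger than the source.
\end{abstract}

\section{Introduction}

The conditional min-entropy of a state $\rho$ on $A\otimes B=\mathbb{C}^d\otimes\mathbb{C}^k$ is $\Hmin(A|B)_\rho=-\log G(\rho)$, where for Hermitian $X$,
\begin{equation}\label{eq:G}
G(X)=\min\{\tr\sigma: X\preceq \I_A\otimes\sigma\}=\max\{\tr(EX):E\succeq0,\ \tr_AE=\I_B\}.
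\end{equation}
It measures how close to maximal entanglement with $A$ one can get by acting on $B$ \cite{KRS09}, and it governs one-shot decoupling \cite{DBWR14} and randomness extraction against quantum adversaries \cite{TSSR11}.

Without side information, that is, for $k=1$, its estimation is well understood.
Following work of Adibi and Krysta \cite{AK26}, Wang \cite{Wan26b} obtained the sample complexities $\Theta(d\log(d/\delta)/\varepsilon^2)$ for distributions and $\Theta((d^2+d\log(1/\delta))/\varepsilon^2)$ for quantum states.
That work is motivated by the assessment of cryptographic entropy sources.
If a source leaks, however, its output is secret only to the extent given by the conditional quantity.
What does side information add to the cost of estimation?

We have not found this question in the literature, and the available results leave a polynomial gap.
The lower bounds they imply are $\Omega(d^2/\varepsilon^2)$ from \cite{Wan26b} and $\widetilde\Omega(k^2/\varepsilon^2)$ from trace distance estimation \cite{Wan26a}.
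Optimal tomography in Bures distance \cite{PSTW25}, combined with the continuity of $G$, gives the upper bound $O(d^3k^2\min\{d,k\}/\varepsilon^2)$.
For $d=k$, this places the exponent of $d$ between $2$ and $6$.
We show that it is $4$, and determine the dependence on all four parameters.

Throughout, $d\ge2$, $k\ge1$, $D=dk$, $0<\delta\le1/3$, and $0<\varepsilon\le\varepsilon_0$ for a universal constant $\varepsilon_0$.
Logarithms are natural, implicit constants are universal, and an estimator may measure all its copies jointly.
An \emph{$(\varepsilon,\delta)$-estimator} is one whose error exceeds $\varepsilon$ with probability at most $\delta$ on every input.

\begin{theorem}[Quantum sources]\label{thm:qq}
For $k\le\exp(d^{1/5})$, the least number of copies used by an $(\varepsilon,\delta)$-estimator of $\Hmin(A|B)$ is
\[
\Theta\left(\frac{d^2k^2+d\min\{d,k\}\log(1/\delta)}{\varepsilon^2}\right).
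\]
The upper bound holds for every $k$.
\end{theorem}

The first term is the cost of learning all of $\rho_{AB}$ in trace distance \cite{OW16,HHJ17}.
By contrast, the spectrum and the von Neumann entropy can be estimated with polylogarithmic savings over tomography \cite{BST26,CGW26}.
Since $G$ adds up contributions from $k$ directions of $B$, one might expect a similar saving once $k\gg d$.
Theorem~\ref{thm:qq} rules this out up to exponentially large $k$.

In cryptographic applications the source is usually classical, so that $\rho=\sum_{x}p_x\proj{x}\otimes\rho_x$ is a \emph{classical-quantum} state.
Then $G(\rho)$ is the best probability of guessing $x$ from $\rho_x$ \cite{KRS09}, and the task is to estimate this probability with relative error $\varepsilon$.
For classical side information, the estimation of the closely related maximal leakage was studied in \cite{IWK20}.
For quantum side information we prove the following.

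\begin{theorem}[Classical sources]\label{thm:cq}
For $k\le\exp(d^{1/5})$, the least number of copies used by an $(\varepsilon,\delta)$-estimator of $\Hmin(A|B)$ on classical-quantum states is
\[
\Theta\left(\frac{d\,(k^2+k\log d+\log(1/\delta))}{\varepsilon^2}\right).
\]
The upper bound holds for every $k$.
\end{theorem}

Setting $k=1$ recovers the two main theorems of \cite{Wan26b}.

Our estimator evaluates $G$ on the output of a known tomography scheme \cite{PSTW25}, which combines random purification \cite{TWZ25,WW25} with Hayashi's measurement \cite{Hay98}.
The improvement comes from analyzing $\sqrt G$ as a norm of the purification.

Most of the work is in the lower bounds.
We take from \cite{Wan26a} the idea of hiding moment-matched parameters along many random directions; see \cite{FOW26} for another approach to spectral lower bounds.
In those works the parameters are eigenvalues of the state.
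Here we plant vectors of essentially the same length under both hypotheses, and hide the parameters in their \emph{Schmidt coefficients} or, for classical sources, in their \emph{Gram matrix}.
The planted vectors stay hidden as long as these parameters have a bounded second moment, even if some of them are large.
This lets us match polynomially many moments in $d$ while keeping a constant gap.
The use of heavy-tailed priors under a moment constraint follows \cite{WY16}.

\begin{remark}[Larger side information]
For $k>\exp(d^{1/5})$, both upper bounds are still optimal up to $\operatorname{polylog}(k)$ factors.
Indeed, $d<\log^5k$ in this range, and for two equiprobable states $G=\frac12+\frac14\Abs{\rho_1-\rho_2}_1$.
So the bound $\Omega(k^2/(\varepsilon^2\log^4k))$ for trace distance estimation \cite[Theorem 1.5]{Wan26a} applies, and our lower bounds involving $\delta$ hold for all $k$.
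We do not determine the logarithmic factors in this range, and we do not claim that the exponent $1/5$ is best possible.
\end{remark}

\section{Quantum Conditional Min-Entropy Estimation}

We write $\Abs{\cdot}_p$ for Schatten norms and use four properties of $G$.
\begin{itemize}
\item[(G1)] $G(X+c\I)=G(X)+ck$, and $G(\rho)\ge1/d$ for every state $\rho$.
\item[(G2)] $G$ is additive over direct sums in $B$.
\item[(G3)] If $X\succeq0$ and $W\colon B'\to B$ is injective with singular values in $[u,u']$, then
\[
u^2G(X)\le G\big((\I\otimes W)X(\I\otimes W)^\dagger\big)\le u'^2G(X).
\]
\item[(G4)] If $v$ has Schmidt coefficients $s_i$, then $G(\proj v)=(\sum_is_i)^2$.
\end{itemize}
The first two follow directly from \eqref{eq:G}.
For (G3), conjugate a feasible $\sigma$ by $W$ or by its pseudoinverse.
Property (G4) is standard \cite{KRS09}, and by convexity it gives $G(\rho)\le\min\{d,k\}$ for all states.

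\subsection{Upper Bounds}\label{sec:upper}

We define the estimator in a form that also covers classical sources.
Let $\mathcal A$ be the algebra of block-diagonal $D\times D$ matrices with $D/s\le d$ blocks of size $s$.
With the Hilbert--Schmidt inner product, it is a Hilbert space of dimension $Ds$.
Suppose that $\rho\in\mathcal A$.

There is a channel, independent of $\rho$, that maps $\rho^{\otimes n}$ to $n$ copies of the unit vector $\sqrt\rho\,U\in\mathcal A$, where $U$ is a single Haar-random unitary in $\mathcal A$.
This is \cite[Theorem 1.1]{WW25} for the group $\{U^{\otimes n}:U\in\mathcal A\text{ unitary}\}$.
The span of this group contains $\rho^{\otimes n}$, as that theorem requires, because a polynomial vanishing on the unitaries of $\mathcal A$ vanishes on $\mathcal A$.
After this channel, apply Hayashi's measurement \cite{Hay98}.
It returns a unit vector $V\in\mathcal A$ with density proportional to $\abs{\langle V,\sqrt\rho\,U\rangle}^{2n}$.
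Output
\[
\widehat H=-\log G(VV^\dagger).
\]

\begin{theorem}\label{thm:qq-upper}
With $s=D$, this is an $(\varepsilon,\delta)$-estimator for some $n=O((d^2k^2+d\min\{d,k\}\log(1/\delta))/\varepsilon^2)$.
\end{theorem}

Theorem~\ref{thm:qq-upper} is the case $r=\min\{d,k\}$ of the next proposition.

\begin{proposition}\label{prop:upper}
Suppose that $r\ge1$ and that $G\le r$ on all states in $\mathcal A$.
For a large enough constant $C$, the output $\widehat H$ is an $(\varepsilon,\delta)$-estimator on these states whenever
\[
n\ge\frac{Cd}{\varepsilon^2}\Big(k(s+\log d)+r\log(1/\delta)\Big).
\]
\end{proposition}

\begin{proof}
Replacing $V$ by $VU^\dagger$ does not change $VV^\dagger$, so we may take $U=\I$.
Then $\abs{\langle V,\sqrt\rho\rangle}^2$ has law $\mathrm{Beta}(n+1,Ds-1)$, and the component of $V$ orthogonal to $\sqrt\rho$ has an independent uniform direction.
Hence, up to a phase, $V$ is distributed as $Y/\Abs Y_2$ with
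\[
Y=\sqrt\rho+\Xi/\sqrt\zeta.
\]
Here $\zeta\sim\mathrm{Gamma}(n+1)$, and $\Xi$ is an independent standard complex Gaussian on the orthogonal complement of $\sqrt\rho$ in $\mathcal A$.

The function $\Abs Y_G:=\sqrt{G(YY^\dagger)}=\max_E\Abs{E^{1/2}Y}_2$ is a norm on $\mathcal A$.
Since $\tr E=k$ in \eqref{eq:G} and $G\le r$ on states,
\[
\Abs Y_G\le\sqrt k\,\Abs Y_\infty,\qquad \Abs Y_G\le\sqrt r\,\Abs Y_2.
\]
A standard Gaussian on all of $\mathcal A$ has expected operator norm $O(\sqrt{s+\log d})$.
By Jensen's inequality, the same holds for its projection $\Xi$.
So the first inequality bounds the mean of $\Abs\Xi_G$, and the second bounds its Lipschitz constant.
By Gaussian concentration, with probability at least $1-\delta$,
\[
\Abs\Xi_G^2=O\big(k(s+\log d)+r\log(1/\delta)\big),\qquad
\Abs\Xi_2^2=O\big(Ds+\log(1/\delta)\big),\qquad \zeta\ge n/2.
\]
On this event, the choice of $n$ and (G1) give
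\[
\big\lvert\Abs Y_G-\sqrt{G(\rho)}\big\rvert\le\frac{\varepsilon}{8\sqrt d}\le\frac\varepsilon8\sqrt{G(\rho)},\qquad 1\le\Abs Y_2\le1+\frac\varepsilon8.
\]
As $\widehat H=-2\log(\Abs Y_G/\Abs Y_2)$, its error is at most $\varepsilon$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:qq-lower}
If $k\le\exp(d^{1/5})$, every $(\varepsilon,\delta)$-estimator of $\Hmin(A|B)$ uses
\[
\Omega\left(\frac{d^2k^2+d\min\{d,k\}\log(1/\delta)}{\varepsilon^2}\right)
\]
copies.
\end{theorem}

We use the following testing principle.
Suppose that the entropies of two random states lie in two sets more than $2\varepsilon$ apart, each with probability at least $0.98$.
If the averages of their $n$th tensor powers are within $1/2$ in trace norm, then $n$ copies do not suffice.
Indeed, an estimator would give a test whose two error probabilities sum to at most $2/3+0.04$, whereas every test has a sum of at least $3/4$.

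The proof needs a way to bound such trace norms, and a pair of spectra with many equal moments.
We begin with the former.

\begin{definition}[Moment sequences]
Let $M=(M_j)_{j\ge0}$ and $R=(R_j)_{j\ge0}$ be sequences of permutation-invariant operators, whose terms of degree $j$ act on $(\mathbb C^D)^{\otimes j}$.
Define
\[
\Abs M_{(\lambda)}^2=\sum_{j\ge0}\frac{\lambda^j}{j!}\Abs{M_j}_2^2,\qquad
(M*R)_j=\sum_{S\subseteq[j]}(M_{\abs S})_S\otimes(R_{j-\abs S})_{[j]\setminus S},
\]
where the outer subscripts indicate tensor factors.
The moment sequence of a random Hermitian operator $Z$ is $M_j=\E[Z^{\otimes j}]$.
\end{definition}

For a moment sequence, $\Abs M_{(\lambda)}^2=\E\exp(\lambda\tr(ZZ'))$, where $Z'$ is an independent copy of $Z$.
For arbitrary sequences, Cauchy--Schwarz gives $\Abs{(M*R)_j}_2^2\le2^j\sum_i\binom ji\Abs{M_i}_2^2\Abs{R_{j-i}}_2^2$, and so
\begin{equation}\label{eq:product}
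\Abs{M*R}_{(\lambda)}\le\Abs M_{(2\lambda)}\Abs R_{(2\lambda)}.
\end{equation}
Also, for $0<c\le1$,
\begin{equation}\label{eq:decay}
\Abs M_{(c\lambda)}\le c^{m/2}\Abs M_{(\lambda)}\qquad\text{if }M_j=0\text{ for all }j\le m.
\end{equation}
We write $Z^\circ=Z-\tr(Z)\I/D$ for the traceless part of $Z$.

\begin{lemma}\label{lem:swap}
Let $Z_0,Z_1,Z_*$ be bounded random Hermitian operators whose moment sequences satisfy $M^1-M^0=M^* * R+R'$.
Let $\tau$ be a state and $a>0$, and suppose that both $\tau$ and $\tau+aZ_*^\circ/D$ are always at least $\I/(2D)$.
If $n\le\lambda D/(2a^2)$, then
\[
\Abs*{\E(\tau+aZ_1^\circ/D)^{\otimes n}-\E(\tau+aZ_0^\circ/D)^{\otimes n}}_1\le\Abs R_{(\lambda)}+\Abs{R'}_{(\lambda)}.
\]
\end{lemma}

\begin{proof}
For any sequence $M$, put
\[
\Sigma_\tau(M)=\sum_{S\subseteq[n]}(a/D)^{\abs S}(M^\circ_{\abs S})_S\otimes\tau^{\otimes([n]\setminus S)},
\]
where $\circ$ takes the traceless part in every factor.
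Expanding the tensor powers shows that the difference in the lemma equals
\[
\Sigma_\tau(M^1-M^0)=\E\,\Sigma_{\tau+aZ_*^\circ/D}(R)+\Sigma_\tau(R').
\]
It therefore suffices to prove $\Abs{\Sigma_\tau(M)}_1\le\Abs M_{(\lambda)}$ for every state $\tau\succeq\I/(2D)$.

H\"older's inequality gives $\Abs{\Sigma_\tau(M)}_1\le\Abs{(\tau^{-1/2})^{\otimes n}\Sigma_\tau(M)}_2$.
If $X$ is traceless, then $\tau^{-1/2}X$ is orthogonal to $\tau^{1/2}$.
The terms for different $S$ are thus orthogonal after multiplication by $(\tau^{-1/2})^{\otimes n}$.
Since $\circ$ is an orthogonal projection, their squared norms sum to at most
\[
\sum_j\binom nj(a/D)^{2j}(2D)^j\Abs{M_j}_2^2\le\Abs M_{(\lambda)}^2.\qedhere
\]
\end{proof}

Next we construct the spectra.
The second half of the proof is a fixed-point construction of an equal-weight quadrature, in the spirit of \cite{Kan15}.

\begin{lemma}\label{lem:spectra}
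There are constants $Q\ge1$ and $c_0>0$ with the following property.
For all sufficiently large $m$ and all $N\ge80m^5$, there are $t^0,t^1\in[0,\infty)^N$ with the same power sums of orders $1,\dots,m$ such that
\[
\frac1N\sum_it^b_i=1,\qquad\frac1N\sum_i(t_i^b)^2\le Q,\qquad \kappa_1-\kappa_0\ge c_0,\quad\text{where }\kappa_b=\frac1N\sum_i\sqrt{t_i^b}.
\]
\end{lemma}

\begin{proof}
Work on the circle $[-\pi,\pi]$ with its uniform probability measure.
Let $K(\theta)$ be the density proportional to $(\sin(m\theta/2)/\sin(\theta/2))^6$.
It is a trigonometric polynomial of degree less than $3m$ with nonnegative Fourier coefficients.
It satisfies $K(0)=\Theta(m)$ and $K(\theta)=O(m(1+m\abs\theta)^{-6})$.
Define
\[
f_b(\theta)=(1-m^{-4})K(\theta)\big(1+(-1)^b\cos4m\theta\big)+m^{-4},\qquad t(\theta)=m^2\sin^2(\theta/2).
\]
The probability densities $f_0$ and $f_1$ have the same Fourier coefficients up to order $m$.
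So $\int t^jf_0=\int t^jf_1$ for $j\le m$, and the bound on $K$ gives $\int t^2f_b=O(1)$.
The $j$th Fourier coefficient of $\abs{\sin(\theta/2)}$ is $-2/(\pi(4j^2-1))$, and hence
\[
\int\sqrt t\,(f_1-f_0)=\frac{4m(1-m^{-4})}{\pi}\sum_{\abs j<3m}\frac{\widehat K(j)}{4(4m+j)^2-1}=\Omega\left(\frac{K(0)}m\right)=\Omega(1).
\]

We now replace $f_b$ by $N$ equally weighted points.
Let $\mathcal K$ be the set of real mean-zero trigonometric polynomials $g$ of degree at most $2m$ with $\sup\abs g\le m^{-4}/2$.
For $g\in\mathcal K$, let $\nu_g$ be uniform on the $(i/N)$-quantiles, $i\in[N]$, of the positive density $f_b+g$.
These points depend continuously on $g$.
For a continuous function $\varphi$ with total variation $\operatorname{var}(\varphi)$,
\begin{equation}\label{eq:quantile}
\abs*{\int\varphi\,d\nu_g-\int\varphi\,(f_b+g)}\le\operatorname{var}(\varphi)/N.
\end{equation}
Let $L$ be the de la Vall\'ee Poussin kernel, which has degree at most $2m$, $\widehat L(j)=1$ for $\abs j\le m$, and $\int\abs L\le3$.
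Bernstein's inequality gives $\operatorname{var}(L)\le12\pi m$.
Map $g$ to the convolution of $L$ with $f_b+g-\nu_g$.
By \eqref{eq:quantile} and $N\ge80m^5$, this continuous map sends $\mathcal K$ to itself, so it has a fixed point $g$ by Brouwer's theorem.

At the fixed point, $\nu_g$ and $f_b$ have the same Fourier coefficients up to order $m$.
They therefore give the same integrals to $t,\dots,t^m$.
By \eqref{eq:quantile}, their integrals of $\sqrt t$ differ by $O(m^{-3})$.
Let $t^b$ list the values of $t$ at the points of $\nu_g$.
The common mean of $t^0$ and $t^1$ is $O(1)$, and it is $\Omega(1)$ because $\int\sqrt t\,f_1=\Omega(1)$.
Dividing both vectors by this mean completes the proof.
\end{proof}

We now plant these spectra in a state.
Let $k$ be large and $d\ge\log^5k$; all $o(\cdot)$ terms refer to $k\to\infty$.
Fix a sufficiently small constant $\alpha\in(0,1/4)$, and let
\begin{equation}\label{eq:parameters}
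m=\lfloor(\log k)/3\rfloor,\qquad 80m^5\le N\le\min\{d,\alpha k\},\qquad c=e^{-16}.
\end{equation}
Note that $80m^5\le d$ and $c^{m/2}\le k^{-2}$.
Under hypothesis $b\in\{0,1\}$, let $t$ be a uniformly random rearrangement of $t^b$, and set
\[
\Gamma=F\operatorname{diag}(t)F^\dagger,
\]
where $F$ is the unitary Fourier matrix of size $N$.
We write $\E_b$ for the expectation over this $\Gamma$.
Functions of $\Gamma$ are circulant, so for every $x$,
\begin{equation}\label{eq:Gamma}
\Gamma_{xx}=1,\qquad\sum_y\abs{\Gamma_{xy}}^2\le Q,\qquad(\Gamma^{1/2})_{xx}=\kappa_b.
\end{equation}

Call a $k\times N$ matrix $W$ \emph{Gaussian} if its entries are independent centered circular complex Gaussians of variance $1/k$.
We use the standard bound (cf.\ \cite[Theorem 4.6.1]{Ver18})
\begin{equation}\label{eq:singular}
\Pr\left[\Abs{W^\dagger W-\I}_\infty>C\big(\sqrt{N/k}+u\big)\right]\le2e^{-ku^2}\qquad(N\le k,\ 0\le u\le1).
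\end{equation}

\begin{proposition}\label{prop:plant}
Suppose that $X(\Gamma)\succeq0$ acts on $\mathbb C^d\otimes\mathbb C^N$, with $\tr X(\Gamma)\le N$ and $G(X(\Gamma))=N\kappa_b^2$ under hypothesis $b$.
Let $W$ be an independent Gaussian matrix conditioned on $\Abs{W^\dagger W-\I}_\infty\le\eta$, where $\eta\le1$ and this event has probability $1-o(1/k)$.
Let $M^b$ be the moment sequence of
\[
Z=(\I\otimes W)X(\Gamma)(\I\otimes W)^\dagger
\]
under hypothesis $b$.
Suppose that
\[
M^1-M^0=M^* * R+R',\qquad\Abs R_{(\lambda)}+\Abs{R'}_{(\lambda)}=o(1/k),
\]
where $M^*$ is the moment sequence of a random positive semidefinite operator of trace at most $2N$.
Then every $(\varepsilon,\delta)$-estimator uses $\Omega(\lambda D/\varepsilon^2)$ copies.
If $X(\Gamma)$ is classical on $A$, this holds even for classical-quantum inputs.
\end{proposition}

\begin{proof}
Let $h=\lfloor\alpha k/N\rfloor$ and $\beta=hN/k\in[\alpha/2,\alpha]$.
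For independent copies $Z_1,\dots,Z_h$ of $Z$ and $0<a\le1$, set
\[
\rho=\frac1D\left(\I+a\sum_{i=1}^hZ_i^\circ\right).
\]
Each $Z_i$ is positive semidefinite with trace at most $2N$.
Any expression of this form with at most $h$ such operators is a state and is at least $(1-2\alpha/d)\I/D\succeq\I/(2D)$.

Switch the $Z_i$ from one hypothesis to the other, one at a time.
At each step, condition on the other summands and apply Lemma~\ref{lem:swap}.
For $n\le\lambda D/(2a^2)$, the two averages of $\rho^{\otimes n}$ are within $h\cdot o(1/k)=o(1)$ in trace norm.

It remains to separate the entropies.
The operator $\sum_iZ_i$ is obtained by conjugating $\bigoplus_iX(\Gamma_i)$ on $B$ by the $k\times hN$ matrix $[W_1\cdots W_h]$.
This matrix is Gaussian, conditioned on an event of probability $1-o(1)$.
By \eqref{eq:singular}, its singular values are $1+O(\sqrt\alpha)$ with probability $1-o(1)$.
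In that case (G1)--(G3) give
\[
d\,G(\rho)=1+\frac ak\left(G\Big(\sum_iZ_i\Big)-\frac1d\sum_i\tr Z_i\right)=1+a\beta\left(\kappa_b^2+O(\sqrt\alpha+1/d)\right).
\]
We have $\kappa_b\le1$ and $\kappa_1^2-\kappa_0^2\ge c_0^2$.
As $\alpha$ is small and $d$ is large, the entropies are separated by $\Omega(a)$.
Take $a$ to be a large constant multiple of $\varepsilon$, which is allowed for small $\varepsilon_0$, and apply the testing principle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qq-lower}]
\emph{The term involving $\delta$.}
Let $1\le r\le\min\{d,k\}$.
Let $\Pi$ project onto $\mathbb C^d\otimes\mathbb C^r$, and let $\Phi$ project onto $r^{-1/2}\sum_{i\le r}\ket{i}\ket{i}$.
Consider the commuting states
\[
\rho_0=\frac\Pi{dr},\qquad\rho_1=\frac{1+4\varepsilon}{dr}\Phi+\frac{1-4\varepsilon/(dr-1)}{dr}(\Pi-\Phi).
\]
Then $G(\rho_0)=1/d$, while $G(\rho_1)\ge(1+4\varepsilon)/d$ by (G4) and monotonicity.
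An estimator therefore distinguishes them with both error probabilities at most $\delta$.
Their relative entropy is at most their $\chi^2$-divergence, which is $16\varepsilon^2/(dr-1)$.
Data processing gives $16n\varepsilon^2/(dr-1)\ge(1-2\delta)\log((1-\delta)/\delta)$, and so
\begin{equation}\label{eq:confidence}
n=\Omega\big(dr\log(1/\delta)/\varepsilon^2\big).
\end{equation}
Take $r=\min\{d,k\}$.

It remains to prove $n=\Omega(D^2/\varepsilon^2)$.
For bounded $k$ this follows from \cite[Theorem 1.2]{Wan26b} by fixing the state of $B$, so assume that $k$ is large.

\emph{The case $d>\alpha k$.}
Here the instance of \cite{Wan26b} suffices: compare $\I/D$ with $\rho=(\I+aZ^\circ)/D$, where $Z=\proj v$ and $v$ is Haar-random in $\mathbb C^D$.
The Schmidt coefficients of $v$ satisfy $\E\sum_is_i^4=(d+k)/(D+1)\le2/(\alpha k)$.
H\"older's inequality gives $(\sum_is_i)^2\ge1/\sum_is_i^4$.
Hence, with probability at least $0.98$, we have $G(Z)\ge\alpha k/100$ and $d\,G(\rho)=1+\Omega(a)$.
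Since $\E\abs{\langle v,v'\rangle}^{2j}\le j!/D^j$, the part of the moment sequence of $Z$ in positive degrees has norm at most $1/2$ at $\lambda=D/5$.
Apply Lemma~\ref{lem:swap} with $Z_0=Z_*=0$, $R=0$, and $a$ a large constant multiple of $\varepsilon$.

\emph{The case $d\le\alpha k$.}
Use Proposition~\ref{prop:plant} with $N=d$, $\eta=1$, and
\[
X(\Gamma)=\proj u,\qquad \ket u=\frac1{\sqrt d}\sum_{x=1}^d\ket x\otimes\Gamma^{1/2}\ket x.
\]
This operator has trace $1$, and $G(X(\Gamma))=d\kappa_b^2$ by (G4).
The conditioning event has probability $1-e^{-\Omega(k)}$ by \eqref{eq:singular}.

Let $M(\Gamma)$ be the moment sequence of $Z$ for a fixed $\Gamma$.
For independent $W$ and $W'$,
\[
\tr(ZZ')=\abs*{\tr(\Gamma W^\dagger W')/d}^2.
\]
Fix $W'$, and drop the conditioning on $W$ at the cost of a factor $2$.
The quantity inside the absolute value is then a complex Gaussian of variance $\Abs{W'\Gamma}_2^2/(d^2k)\le2Q/D$.
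Thus
\[
\Abs{M(\Gamma)}_{(\lambda_0)}^2\le4\qquad\text{for }\lambda_0=D/(4Q).
\]

The entries of $Z^{\otimes j}$ are polynomials of degree $2j$ in $\sqrt{t_1},\dots,\sqrt{t_d}$.
Changing the sign of one $\sqrt{t_i}$ amounts to multiplying $W$ on the right by a unitary, which preserves its law.
So $M_j(\Gamma)$ is a polynomial of degree $j$ in $t$.
Its average over rearrangements is symmetric, and hence depends only on the first $j$ power sums of $t$.
It follows that $M^1-M^0$ vanishes in degrees up to $m$.
By \eqref{eq:decay} and \eqref{eq:parameters},
\[
\Abs{M^1-M^0}_{(c\lambda_0)}\le4k^{-2}.
\]
Proposition~\ref{prop:plant}, with $R=0$ and $\lambda=c\lambda_0$, gives $n=\Omega(D^2/\varepsilon^2)$.
\end{proof}

\section{Classical-Quantum Conditional Min-Entropy Estimation}

\subsection{Upper Bounds}

Classical-quantum states lie in the algebra with $d$ blocks of size $k$.
We use the estimator of Section~\ref{sec:upper} for this algebra.

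\begin{theorem}\label{thm:cq-upper}
With $s=k$, the output $\widehat H$ is an $(\varepsilon,\delta)$-estimator on classical-quantum states for some $n=O(d(k^2+k\log d+\log(1/\delta))/\varepsilon^2)$.
\end{theorem}

\begin{proof}
A guessing probability is at most $1$, so Proposition~\ref{prop:upper} applies with $r=1$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:cq-lower}
If $k\le\exp(d^{1/5})$, every $(\varepsilon,\delta)$-estimator of $\Hmin(A|B)$ on classical-quantum states uses
\[
\Omega\left(\frac{d\,(k^2+k\log d+\log(1/\delta))}{\varepsilon^2}\right)
\]
copies.
\end{theorem}

For the first term, we take $k$ large and use Proposition~\ref{prop:plant} with $N=80m^5$, $\eta=1/N$, and
\[
X(\Gamma)=\sum_{x=1}^N\proj x\otimes\Gamma^{1/2}\proj x\Gamma^{1/2}.
\]
Thus $Z=\sum_x\proj x\otimes\proj{v_x}$ with $v_x=W\Gamma^{1/2}\ket x$.
By \eqref{eq:singular}, the conditioning event fails with probability $p\le\exp(-\Omega(k/N^2))$.
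Let $M(\Gamma)$ be the moment sequence of $Z$ for fixed $\Gamma$, where we also allow $\Gamma=\I$.
In this section, put $\lambda_0=k/(4Q)$.

The operator $Z$ now contains $N$ planted vectors, and the direct bound on the norm of $M(\Gamma)$ is exponential in $N$.
Matching $m\ll N$ moments cannot compensate for this.
We therefore factor out $M(\I)$, which is common to both hypotheses and costs nothing in Lemma~\ref{lem:swap}.
Removing the contribution of certain cycles from a second moment in this way is reminiscent of small subgraph conditioning \cite{Jan95}.

\begin{proposition}\label{prop:factor}
One can write $M(\Gamma)=M(\I)*R(\Gamma)+R'(\Gamma)$, where $R_j(\Gamma)$ is a polynomial of degree at most $j$ in the entries of $\Gamma$, and
\[
\E_b\Abs{R(\Gamma)}_{(\lambda_0)}\le8N,\qquad\Abs{R'(\Gamma)}_{(c\lambda_0)}\le k^{-2}.
\]
\end{proposition}

\begin{proof}
\emph{A direct bound.}
For independent $W$ and $W'$, we have $\tr(ZZ')=\sum_x\abs{\langle v_x',v_x\rangle}^2$.
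Fix $W'$ and drop the conditioning on $W$.
The vector $(\langle v'_x,v_x\rangle)_x$ is then complex Gaussian, with covariance entries $\langle v_x',v_y'\rangle\Gamma_{yx}/k$.
The conditioning on $W'$ gives $\abs{\langle v_x',v_y'\rangle-\Gamma_{xy}}\le1/N$.
By \eqref{eq:Gamma}, the absolute row sums of the covariance are at most $(Q+1)/k\le1/(2\lambda_0)$.
Therefore
\begin{equation}\label{eq:direct}
\Abs{M(\Gamma)}_{(\lambda_0)}^2\le2^{N+1},
\end{equation}
and the same holds for $M(\I)$.

\emph{Factoring the Gaussian moments.}
Let $w$ be a function on finite words over $[N]$ that is invariant under cyclic shifts.
For $\mathbf x\in[N]^j$ and a cycle $\mathsf c$ of $\pi\in S_j$, let $\mathbf x_{\mathsf c}$ be the word of labels read along $\mathsf c$.
Define a sequence $\mathcal E(w)$ by
\[
\mathcal E(w)_j=k^{-j}\sum_{\mathbf x\in[N]^j}\sum_{\pi\in S_j}\Big(\prod_{\text{cycles }\mathsf c\text{ of }\pi}w(\mathbf x_{\mathsf c})\Big)\proj{\mathbf x}\otimes P_\pi,
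\]
where $P_\pi$ is the permutation operator on $(\mathbb C^k)^{\otimes j}$ with entries $\bra{\mathbf i}P_\pi\ket{\mathbf i'}=\prod_l\mathbf 1_{\{i_{\pi(l)}=i'_l\}}$.
Expanding the product over cycles shows that $\mathcal E(w+w')=\mathcal E(w)*\mathcal E(w')$.
By Wick's formula, the moment sequence of $Z$ for an unconditioned Gaussian $W$ is $\mathcal E(w_\Gamma)$, where
\[
w_\Gamma(x_1,\dots,x_l)=\Gamma_{x_1x_2}\Gamma_{x_2x_3}\cdots\Gamma_{x_lx_1}.
\]
Let $R(\Gamma)$ be $\mathcal E(w_\Gamma-w_\I)$ with all terms of degree above $N$ set to zero.
It has the required polynomial form, and
\begin{equation}\label{eq:factor}
\mathcal E(w_\Gamma)=\mathcal E(w_\I)*R(\Gamma)\qquad\text{in degrees up to }N.
\end{equation}

\emph{The norm of $R(\Gamma)$.}
The Gram matrix of the operators $P_\pi$ has nonnegative entries and row sums $k(k+1)\cdots(k+j-1)$.
For $j\le N\le\sqrt k$, its norm is thus at most $2k^j$.
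Put $z=\lambda_0/k=1/(4Q)$.
The exponential formula for permutations gives
\[
\Abs{R(\Gamma)}^2_{(\lambda_0)}\le2\exp\left(\sum_{l\ge1}\frac{z^lq_l}l\right),\qquad q_l=\sum_{\mathbf x\in[N]^l}\abs{w_\Gamma(\mathbf x)-w_\I(\mathbf x)}^2.
\]
Both weights equal $1$ on constant words, and $w_\I$ vanishes on all other words.
So $q_l=\tr\big((\I+T)^l\big)-N$, where $T_{xy}=\abs{\Gamma_{xy}}^2\mathbf 1_{\{x\ne y\}}$.
Let $\gamma=\max_{x\ne y}\abs{\Gamma_{xy}}\le1$.
By \eqref{eq:Gamma}, the symmetric matrix $T$ satisfies
\[
\tr T=0,\qquad\Abs T_\infty\le Q-1,\qquad\Abs T_2^2\le NQ\gamma^2.
\]
Taylor's theorem, applied to each eigenvalue of $T$, gives $q_l\le\binom l2Q^{l-2}\Abs T_2^2$.
Summing over $l$,
\begin{equation}\label{eq:R}
\Abs{R(\Gamma)}^2_{(\lambda_0)}\le2\exp\left(\frac{z^2\Abs T_2^2}{2(1-zQ)^2}\right)\le2\exp\left(\frac{N\gamma^2}{16Q}\right).
\end{equation}

To control $\gamma$, order $t^b$ decreasingly.
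Each off-diagonal entry of $\Gamma$ has the form $N^{-1}\sum_it_i^b\omega^{\pi(i)}$, where $\pi$ is a uniform permutation and $\omega\ne1$ is an $N$th root of unity.
It has mean zero.
Reveal $\pi(1),\pi(2),\dots$ in order.
Swapping $\pi(i)$ with a later value changes the entry by at most $2t_i^b/N$, so the $i$th martingale increment obeys the same bound.
Azuma's inequality for the real and imaginary parts, with a union bound over $\omega$, gives
\[
\Pr[\gamma\ge u]\le4N\exp\big(-Nu^2/(16Q)\big).
\]
Hence $\E_b\exp(N\gamma^2/(32Q))\le1+\int_1^\infty4Ny^{-2}\,dy\le5N$.
Together with \eqref{eq:R}, this proves the first bound.

\emph{The remainder.}
Set $R'(\Gamma)=M(\Gamma)-M(\I)*R(\Gamma)$.
By \eqref{eq:product}, \eqref{eq:direct} and \eqref{eq:R},
\[
\Abs{R'(\Gamma)}_{(\lambda_0/2)}\le2^{(N+1)/2}\big(1+\sqrt2e^{N/32}\big)\le e^N.
\]
By \eqref{eq:decay}, its part in degrees above $N$ has norm at most $(2c)^{N/2}e^N\le e^{-N}$ at $c\lambda_0$.

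In degrees up to $N$, \eqref{eq:factor} shows that
\[
R'(\Gamma)=\big(M(\Gamma)-\mathcal E(w_\Gamma)\big)-\big(M(\I)-\mathcal E(w_\I)\big)*R(\Gamma),
\]
so only the effect of conditioning remains.
We have $\Abs Z_2\le\tr Z\le N\Abs W_\infty^2$, and a Gaussian $W$ satisfies $\E\Abs W_\infty^{4j}\le C^j$ for $j\le N$.
By Cauchy--Schwarz, conditioning away an event of probability $p$ changes the $j$th moment by at most $\sqrt p\,(C'N)^j$ in Hilbert--Schmidt norm.
Each of the two differences above, restricted to degrees up to $N$, thus has norm at most $\sqrt p\,k^{O(N)}$ at $\lambda_0$.
By \eqref{eq:product} and \eqref{eq:R}, the part of $R'(\Gamma)$ in these degrees has norm at most
\[
\exp\big(-\Omega(k/N^2)+O(N\log k)\big)
\]
at $c\lambda_0$.
Since $N=\Theta(\log^5k)$, both parts are $o(k^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cq-lower}]
\emph{The term $d\log(1/\delta)/\varepsilon^2$.}
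This is \eqref{eq:confidence} with $r=1$, for which both states are classical.

\emph{The term $dk^2/\varepsilon^2$.}
For bounded $k$ this follows from the previous term, so assume that $k$ is large.
By \eqref{eq:Gamma}, $\tr X(\Gamma)=N$.
Measuring $\mathbb C^N$ in the standard basis shows that
\[
G(X(\Gamma))\ge\sum_x\big((\Gamma^{1/2})_{xx}\big)^2=N\kappa_b^2.
\]
Conversely, $\Gamma^{1/4}\ket x$ has squared length $\kappa_b$, so $\Gamma^{1/2}\proj x\Gamma^{1/2}\preceq\kappa_b\Gamma^{1/2}$.
Thus $\sigma=\kappa_b\Gamma^{1/2}$ is feasible in \eqref{eq:G}, and $G(X(\Gamma))=N\kappa_b^2$.

Proposition~\ref{prop:factor} gives $M^1-M^0=M(\I)*R+R'$, where
\[
R=\E_1R(\Gamma)-\E_0R(\Gamma),\qquad R'=\E_1R'(\Gamma)-\E_0R'(\Gamma).
\]
The average $\E_bR_j(\Gamma)$ is a symmetric polynomial of degree at most $j$ evaluated at $t^b$.
So $R$ vanishes in degrees up to $m$, and \eqref{eq:decay} gives
\[
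\Abs R_{(c\lambda_0)}+\Abs{R'}_{(c\lambda_0)}\le(16N+2)k^{-2}=o(1/k).
\]
The operator with moment sequence $M(\I)$ has trace $\tr(W^\dagger W)\le2N$.
Proposition~\ref{prop:plant} now gives $n=\Omega(\lambda_0D/\varepsilon^2)=\Omega(dk^2/\varepsilon^2)$.

\emph{The term $dk\log d/\varepsilon^2$.}
By the previous term, we may assume that $d$ is large and $k\le\log d$.
We hide one heavy symbol, as in \cite{AK26,Wan26b}, for each value of the side information.
Choose $f\colon[k]\to[d]$ uniformly, and let
\[
Z=\sum_{y=1}^k\proj{f(y)}\otimes\proj y,\qquad\rho=(\I+8\varepsilon Z^\circ)/D.
\]
Then $G(Z)=k$ and $d\,G(\rho)=1+8\varepsilon(1-1/d)$.
So the entropies of $\rho$ and $\I/D$ differ by more than $2\varepsilon$.
The overlap $\tr(ZZ')$ has law $\mathrm{Bin}(k,1/d)$.
At $\lambda=\frac12\log d$, the part of the moment sequence of $Z$ in positive degrees therefore has squared norm
\[
\left(1+\frac{e^\lambda-1}d\right)^k-1\le e^{k/\sqrt d}-1\le\frac14.
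\]
Lemma~\ref{lem:swap} and the testing principle give $n=\Omega(dk\log d/\varepsilon^2)$.
\end{proof}

\end{document}
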